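# ALL BUDGETS VERSUS ONE: CONDITIONAL LOWER BOUNDS FOR THE PARAMETRIC BUDGET PROBLEM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fulkerson's algorithm finds the greatest attainable capacity of a network for every budget by T maximal flow computations, where T is the cost of a cheapest source–sink chain. With m links and polynomially bounded data, this now takes roughly Tm steps.

We show that, under the Strong Exponential Time Hypothesis (or a weaker hypothesis on Boolean formulas), the exponent of neither factor can be lowered, even for planar networks of treewidth three. For general directed networks whose capacities and costs all equal one, we show that 3/2 is the best exponent of m, under the k-cycle hypothesis.

## 1. Introduction

A planner who does not yet know his budget wants the whole curve of attainable capacity against money spent. How much more work is this than solving the problem for one budget?

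Fulkerson [1] obtains the curve in T rounds, each starting from the solution of the round before. With present flow algorithms and polynomially bounded data, one budget takes about m steps and the curve about Tm. The curve itself consists of only T numbers, so one might hope to share work among the rounds and finish in about T + m steps. For two-terminal series-parallel networks this can be done, by the method of Booth and Tarjan [2].

We show that the situation changes once the Wheatstone bridge is allowed as a third way of combining networks. The resulting networks are planar and have treewidth at most three. Yet the curve of such a network can evaluate a Boolean formula on Tm assignments, up to a factor polynomial in the size of the formula. This unconditional construction has three consequences for these networks.

(a) Under the Strong Exponential Time Hypothesis (SETH), the curve cannot be computed in time $O(Tm^{1-\varepsilon}+T^{1-\varepsilon}m^{c})$, for any $\varepsilon>0$ and any c.

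(b) A deterministic algorithm that improves Tm by every power of log m would prove that NEXP does not have formulas of polynomial size.

(c) Both statements also apply to deciding whether one proposed link is of use at any budget.

These examples have costs as large as T. A second construction, which is not planar, has all capacities and costs equal to one. On its class of networks Fulkerson's labeling routine, unchanged, has the best possible exponent under the k-cycle hypothesis.

The closest earlier results are those of Zadeh [3], whose networks have cost curves with exponentially many corners, and of Disser and Skutella [4], who proved it NP-hard to decide whether a parametric flow ever uses a given link. These explain why T appears in the running time, but do not separate T + m from Tm, and we know of no earlier result that does. Conditional lower bounds are known for maximal flows between many pairs of nodes [5] and for sparsest cuts in planar graphs [6].

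Several ingredients are borrowed. Step A below is the counting gadget of [4] with the roles of cost and capacity exchanged, and a test link between two counters also appears there. The splitting of the variables is due to Williams [7]. The use of general formulas, and the form of (b), follow Abboud et al. [8]. Asking one cycle query per stage is familiar from lower bounds for dynamic shortest paths [9]. The main new device is the gate of Step B, which performs a logical operation in all rounds at once while preserving planarity and only doubling T.

Section 2 reduces the curve to a list of integers, and Section 3 states the hypotheses. The networks are described in Section 4 and illustrated in Section 5. Exact statements and proofs are in Section 6.

## 2. The Budget Curve

A network has source $P_0$, sink $P_n$, and m oriented links, parallel links being allowed. Link $P_iP_j$ has an integral capacity $c_{ij}\ge0$ and an integral cost $a_{ij}\ge1$ per unit of added capacity. We call it a $(c_{ij},a_{ij})$-link.

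Let v(b) be the largest flow value attainable with capacities $c_{ij}+y_{ij}$, where $y_{ij}\ge0$ and $\sum a_{ij}y_{ij}\le b$. The *length* T of the network, assumed finite, is the least total cost of a chain (directed path) from source to sink. For $0\le t\le T$, Fulkerson's related problem t has the value

$$D(t)=\max_{b\ge0}\,\bigl(t\,v(b)-b\bigr).\tag{1}$$

Writing $z^+=\max(z,0)$, linear programming duality gives

$$D(t)=\min\Bigl\{\sum c_{ij}(\pi_j-\pi_i)^+\ :\ \pi_0=0,\ \pi_n=t,\ \pi_j-\pi_i\le a_{ij}\text{ on all links}\Bigr\}.\tag{2}$$

We call π a *numbering* and $\pi_j-\pi_i$ the *rise* of the link. Program (2) is infeasible for t > T. No link will enter the source in any network that we construct, so (2) has value D(t) = 0 for $t\le0$.

By Theorem 1 of [1] and its corollary, round t produces an integral flow, of value $v^t$, that solves both related problems t − 1 and t. Thus D is convex, and linear between consecutive integers. We call the nonnegative, nondecreasing sequence

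$$u(t)=D(t+1)-D(t)=v^{t+1}\qquad(t=0,\dots,T-1)\tag{3}$$

the *profile* of the network. Inverting (1), the least budget that yields capacity v is

$$\max_{0\le t\le T}\bigl(tv-D(t)\bigr)=\sum_{t=0}^{T-1}\bigl(v-u(t)\bigr)^+.\tag{4}$$

Hence the profile, and the list of corners and slopes of v(b), can be converted into each other in O(T) operations. To *compute the curve* is to produce either one. We do not ask for the allocations $y_{ij}$.

Time is measured on a random access machine with words of logarithmic length, the data being polynomially bounded in m. Put $V=v^T$. As written, Fulkerson's routine makes O(V + T) labelings and takes time $O((V+T)m)$.

Each of its rounds is a maximal flow problem on the admissible links. It can therefore be run in time $Tm^{1+o(1)}$ by [10], in expected time $Tm\log^{O(1)}m$ by the recent preprint [11], and in time O(Tm) for bounded treewidth by [12]. A single value D(t) is a minimal cost flow problem, so bisection on t solves a single budget in time $m^{1+o(1)}$.

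## 3. The Comparison Problems

A *formula* is a binary tree of AND and OR gates whose leaves are variables, negated variables, or constants. Its *size* s is the number of leaves. Our first hypothesis is the following.

**(H1)** There is no $\delta>0$ such that satisfiability of formulas with r variables and size s can be decided in time $2^{(1-\delta)r}s^{O(1)}$.

SETH [13] asserts such hardness already for conjunctive normal forms of bounded clause width, and so implies (H1). We also use two known results.

*Balancing* [14]. A formula of size s can be converted in polynomial time into an equivalent one of depth O(log s). Using $g=g\wedge g=g\vee g$, we may then make it *regular*: a complete binary tree of even depth $d\ge2$, with AND gates at odd heights, OR gates at even heights, and $2^d=s^{O(1)}$.

*Williams's theorem* ([15]; see also [8]). If, for every c, satisfiability of formulas with r variables and size $r^c$ can be decided deterministically in time $O(2^r/r^c)$, then NEXP does not have nonuniform formulas of polynomial size.

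Our second hypothesis is the k-cycle hypothesis [16].

**(H2)** For every $\varepsilon>0$ there is a k such that a cycle of length k in a directed graph with M edges cannot be detected in time $O(M^{2-\varepsilon})$.

Our reductions are deterministic. If the hypotheses are assumed for randomized algorithms, the lower bounds drawn from them hold for such algorithms too.

## 4. The Constructions

We combine networks in three ways. The effects on profiles are proved in Lemma 1.

*Series.* Identify the sink of one network with the source of another. The lengths add, and the two profiles are merged into one sorted list.

*Parallel.* Identify the sources, and the sinks, of two networks of equal length. The profiles are added term by term.

*Bridge.* Take a network with source P, sink Q, length L and profile u, and integers $c',c''\ge u(L-1)$. Add a new source S, a new sink S′, and the following links.

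| link | SP | QS′ | SQ | PS′ |
|---|---|---|---|---|
| capacity | c′ | c″ | 0 | 0 |
| cost | L | L | L | L |

The new length is 2L, and the new profile u′ is

$$u'(t)=u(t),\qquad u'(L+t)=c'+c''-u(L-1-t)\qquad(0\le t<L).\tag{5}$$

The plan is to let the binary digits $t_0,t_1,\dots$ of $t=\sum t_j2^j$ serve as Boolean variables. A small nest of bridges can extract any digit from t, so no variable has to be carried across the network, and no crossings are needed. Sorting two bits yields their AND and their OR. Finally, many subnetworks in parallel can share the same T rounds.

Say that a network of length $2^h$ *displays* the function $f:\{0,\dots,2^h-1\}\to\{0,1\}$ if its profile is $t+f(t)$.

Let F be a regular formula of depth d in p + q variables. We identify an assignment to the first p variables with an integer ξ, $0\le\xi<2^p$, and write η for an assignment to the other q.

**Step A. (Counters).** Let $w(0),\dots,w(2^h-1)$ be a nondecreasing sequence of nonnegative integers that is an affine function of the binary digits of its argument. Begin with a single (w(0), 1)-link. For $i=0,\dots,h-1$, apply the bridge operation with

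$$c'=w(2^i-1),\qquad c''=w(2^i).$$

Call the result the *counter for* w.

**Step B. (Gates).** Fix η. Each leaf of F becomes a function f(ξ) that is a constant, a digit, or the complement of a digit. Assign to the leaf the counter for $t+f(t)$, of length $2^p$.

To a gate of height i assign the following network. Join the networks of its two children in series, and place the result in parallel with the counter for $\lceil t/2\rceil$ of length $2^{p+i}$. The same construction is used for AND and for OR. Let $N_\eta$ be the network assigned to the root.

**Step C. (Summation).** Let N consist of all $R=2^q$ networks $N_\eta$ in parallel. Write its profile as $Rt+\sigma(t)$.

**Step D. (Test link).** Let z be the number whose d binary digits read 0101…01. Let Δ(t) be the number of places in which the last d digits of t differ from those of z. Form four networks of length $2^{p+d}$, with profiles

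$$\begin{aligned}u_A(t)&=Rdt+\sigma(t), & u_B(t)&=Rdt+R\Delta(t),\\ u_{A'}(t)&=2t, & u_{B'}(t)&=2t+5.\end{aligned}\tag{6}$$

Here A is N in parallel with the counter for R(d − 1)t, and the other three are counters.

Join A to B in series at a node P, and A′ to B′ in series at a node Q. Place the two results in parallel, and add a (0, 1)-link e from P to Q. Call this network $N^*$.

The second construction is independent of the first. It starts from a simple directed graph G with M edges and K pairs of nodes $(X_i,Y_i)$.

**Step E. (Unit networks).** Take a new source and sink, joined by a (1, 2K+1)-link. For $i=1,\dots,K$ add two chains, called *guides*:

$$P_0\xrightarrow{(1,\,i)}\bullet\xrightarrow{(3,\,2K+1)}U_i\xrightarrow{(2,\,i+1)}P_n,$$

$$P_0\xrightarrow{(2,\,i+1)}W_i\xrightarrow{(3,\,2K+1)}\bullet\xrightarrow{(1,\,i)}P_n.$$

Call this much the *frame*. Add the edges of G, and the links $U_iX_i$ and $Y_iW_i$, all as (1, 1)-links. Finally replace each (c, a)-link by c parallel chains, each made of a links of type (1, 1).

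The result $N_G$ is a *unit network*: every capacity and cost is 1, and no two links are parallel.

## 5. An Example

Take p = 2, and consider one gate whose inputs are $t_0$ and $1-t_1$.

The counter for $t+t_0$ starts from a (0, 1)-link. A bridge with c′ = 0, c″ = 2 gives the profile (0, 2), and a second bridge with c′ = c″ = 2 gives (0, 2, 2, 4). By (4), the first two units of flow cost 1 each, the next two cost 3 each, and all later units cost 4. The price 3 arises from buying capacity on two outer links, at 2 each, while giving up an inner purchase worth 1.

In the same way, the counter for $t+1-t_1$ has profile (1, 2, 2, 3). Step B now runs as follows.

| position t | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| the two counters in series | 0 | 1 | 2 | 2 | 2 | 2 | 3 | 4 |
| counter for ⌈t/2⌉ | 0 | 1 | 1 | 2 | 2 | 3 | 3 | 4 |
| both in parallel | 0 | 2 | 3 | 4 | 4 | 5 | 6 | 8 |
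| function displayed | 0 | 1 | 1 | 1 | 0 | 0 | 0 | 1 |

The four input pairs are (0, 1), (1, 1), (0, 0), (1, 0). In the last row, their conjunctions occupy the even positions and their disjunctions the odd ones.

## 6. Theorems and Proofs

Call a network *narrow* if it is acyclic and if its undirected graph, even with an extra edge joining source to sink, is planar and has treewidth at most three.

**Lemma 1.** *The three operations have the effects on length and profile stated in Section 4. Applied to narrow networks, they yield narrow networks.*

*Proof.* The lengths are immediate. In (2), the interior nodes of a constituent network can be optimized separately. The constituent then contributes its own function D, evaluated at the rise between its terminals.

For networks in parallel this gives $D=D_1+D_2$.

For networks in series it gives

$$D(t)=\min_\alpha\bigl(D_1(\alpha)+D_2(t-\alpha)\bigr).$$

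Both functions are nondecreasing, vanish for negative arguments, and are linear between integers. For integral $t\ge0$ we may therefore take α and t − α to be nonnegative integers. The expression is then the sum of the first α terms of one profile and the first t − α terms of the other. Its minimum is the sum of the t smallest terms of the two together, which proves the merging rule.

For the bridge, let D refer to the inner network, let $0\le t\le2L$, and give S, P, Q, S′ the numbers $0,\alpha,t-\beta,t$. We must minimize

$$c'\alpha^++c''\beta^++D(t-\alpha-\beta)\tag{7}$$

subject to $t-L\le\alpha,\beta\le L$ and $t-\alpha-\beta\le L$.

Put $\gamma=(t-L)^+$. The choice α = β = γ is feasible, and every feasible choice has $\alpha^+,\beta^+\ge\gamma$. The slopes of D lie between 0 and u(L − 1), so

$$D(t-2\gamma)-D(t-\alpha-\beta)\le u(L-1)\bigl[(\alpha^+-\gamma)+(\beta^+-\gamma)\bigr].$$

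Since $c',c''\ge u(L-1)$, the choice α = β = γ minimizes (7). The minimum is D(t) for $t\le L$, and $(c'+c'')(t-L)+D(2L-t)$ for $t\ge L$. Taking differences gives (5).

Acyclicity is clearly preserved. Now supply each network with its extra source–sink edge. The combined graph is obtained by gluing the constituents along these edges to each other (parallel), to a triangle (series), or to $K_4$ (bridge), and then deleting edges. Gluing along an edge preserves planarity and the bound three on treewidth. ∎

**Lemma 2.** *The counter for w is narrow, has 4h + 1 links, and has profile w. Its capacities are at most* $\max w$*, and its costs at most* $2^h$.

*Proof.* Suppose that after i bridges the profile is $w(0),\dots,w(L-1)$, where $L=2^i$. Monotonicity gives $c''\ge c'=w(L-1)$, so the next bridge is permitted. For $0\le t<L$, the i digits of L − 1 − t are the complements of those of t. Since w is affine in the digits,

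$$w(L-1)-w(L-1-t)=w(t)-w(0)=w(L+t)-w(L).$$

Thus (5) gives $u'(L+t)=w(L+t)$, completing the induction. The other assertions follow from Step A and Lemma 1. ∎

Every sequence for which Section 4 requests a counter meets the conditions of Step A. In particular, $t+f(t)$ is nondecreasing because f is 0 or 1. We have $\lceil t/2\rceil=t_0+\sum_{j\ge1}2^{j-1}t_j$. The function Δ is affine in the digits, and $u_B$ is nondecreasing because $0\le\Delta\le d$.

**Theorem 1.** *The network N is narrow, has length* $T=2^{p+d}$*, and has at most* $2^{q+d+1}(4p+4d+1)$ *links. Its capacities and costs are at most T. Moreover* $0\le\sigma(t)\le R$ *for all t, and for every ξ,*

$$\sigma(2^d\xi+z)=\#\{\eta:F(\xi,\eta)=1\}.\tag{8}$$

*Proof.* Suppose the two children of a gate display f and g. Their terms of index t both lie in {t, t + 1}, so the merged list has

$$t+\min(f(t),g(t)),\qquad t+\max(f(t),g(t))$$

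in positions 2t and 2t + 1. The parallel counter adds t and t + 1 to these terms. Hence the network of the gate displays the function φ given by

$$\varphi(2t)=f(t)\wedge g(t),\qquad\varphi(2t+1)=f(t)\vee g(t).\tag{9}$$

Thus appending the digit 0 to a position selects AND, and appending 1 selects OR. By induction on i, the value of a gate of height i on (ξ, η) is displayed at the position obtained by appending to ξ the first i digits of 0101…01. So $N_\eta$ displays a function whose value at $2^d\xi+z$ is F(ξ, η). Summing over η gives (8) and the bounds on σ.

Each $N_\eta$ consists of fewer than $2^{d+1}$ counters, each with $h\le p+d$ and $\max w\le T$. Lemmas 1 and 2 give the remaining assertions. ∎

**Theorem 2.** *The network* $N^*$ *is narrow. Deleting e changes v(b) for some budget b if and only if F is satisfiable.*

*Proof.* The source, P, Q and the sink are the nodes of a $K_4$, onto four of whose edges A, B, A′, B′ are glued. Narrowness follows as in Lemma 1.

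Put $L=2^{p+d}$. The length is 2L with or without e. In (2), the only effect of e is the constraint

$$\pi_Q-\pi_P\le1.\tag{10}$$

By (1) and (4), we must show that (10) raises D(t) for some integer t exactly when F is satisfiable. Without e, the numbers $\pi_P$ and $\pi_Q$ are chosen independently, to minimize the convex functions

$$\Phi(\alpha)=D_A(\alpha)+D_B(t-\alpha),\qquad\Psi(\alpha)=D_{A'}(\alpha)+D_{B'}(t-\alpha).$$

Suppose F is unsatisfiable. By Theorem 1, $\sigma(t)\le R\Delta(t)$ for all t. Hence

$$u_A(0)\le u_B(0)\le u_A(1)\le u_B(1)\le\cdots,$$

and $\pi_P=\lceil t/2\rceil$ is optimal. The merged profile of A′ and B′ begins 0, 2, 4, 5, 6, 7. The number of terms from A′ among its first t is $\min(t,\lceil t/2\rceil+1,L)$, and this is an optimal $\pi_Q$. Thus $\pi_Q-\pi_P$ is 0 or 1, and (10) changes nothing.

Suppose instead that F(ξ, η) = 1. Put $\theta=2^d\xi+z$ and t = 2θ + 1. The digits of z include both a 0 and a 1, so $1\le\theta\le L-2$. On the interval [θ, θ + 1], the slope of Φ is

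$$u_A(\theta)-u_B(\theta)=\sigma(\theta)>0.$$

On the interval [θ + 1, θ + 2], the slope of Ψ is

$$u_{A'}(\theta+1)-u_{B'}(\theta-1)=-1.$$

Every numbering that is optimal without e therefore has $\pi_P\le\theta$ and $\pi_Q\ge\theta+2$. All of them violate (10), so D(t) increases. ∎

For rational τ > 0, let $\mathcal N_\tau$ be the class of narrow networks with $T\le m^\tau$ and all capacities and costs at most mT. By Section 2, their curves can be computed in time $O(m^{1+\tau})$.

**Theorem 3.** *Fix a rational* τ > 0*, and consider either of the following problems on* $\mathcal N_\tau$*: to compute the curve, or to decide whether deleting a given link of capacity zero changes the curve.*

*(a) If the problem can be solved in time* $O(m^{1+\tau-\varepsilon})$ *for some* ε > 0*, then (H1) and SETH are false.*

*(b) If it can be solved deterministically in time* $O(m^{1+\tau}/\log^cm)$ *for every c, then NEXP does not have nonuniform formulas of polynomial size.*

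*Proof.* Take a formula with r variables and size $s\ge r$, and make it regular. Put $p=\lfloor\tau r/(1+\tau)\rfloor$ and q = r − p. Build N for the first problem, or $N^*$ for the second. Step D adds only four counters and one link, and its data are at most mT because $Rd\le2^{q+d}\le m$.

If necessary, add (0, T)-links from source to sink until $m\ge T^{1/\tau}$. These affect neither narrowness nor (2). The network now belongs to $\mathcal N_\tau$, and

$$T\le2^{\tau r/(1+\tau)}s^{O(1)},\qquad 2^{r/(1+\tau)}\le m\le2^{r/(1+\tau)}s^{O(1)},\tag{11}$$

with constants depending only on τ. By Theorem 1 or Theorem 2, the answer for this network decides satisfiability. Building the network and reading the answer take time $(m+T)s^{O(1)}$.

In case (a), the total time is $2^{(1-\delta)r}s^{O(1)}$, where $\delta=\min(\varepsilon,\tau,1)/(1+\tau)$.

In case (b), let $s\le r^c$. By (11), $m^{1+\tau}=O(2^rr^{c'})$ for some constant c′, while $\log_2m\ge r/(1+\tau)$. Using the assumed algorithm with exponent c + c′, we decide satisfiability in time $O(2^r/r^c)$. Williams's theorem applies. ∎

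**Corollary.** *Under (H1), there are no constants* ε > 0 *and c such that the curves of narrow networks with data at most mT can be computed in time* $O(Tm^{1-\varepsilon}+T^{1-\varepsilon}m^c)$.

*Proof.* We may assume ε < 1. Choose τ > 0 with $\varepsilon\tau\ge c$. On $\mathcal N_\tau$, both terms are $O(m^{1+\tau-\varepsilon})$. ∎

The curve has at most T corners, so this also excludes time $O(m^{1-\varepsilon})$ per corner after any polynomial amount of preparation.

Theorems 1–3 remain true if links may be used in both directions. In that case each rise in (2) is replaced by its absolute value. This cannot lower D, and it leaves D unchanged whenever some optimal numbering has no negative rise. The numberings exhibited in Lemma 1, and in the unsatisfiable case of Theorem 2, have this property.

We turn to unit networks.

**Lemma 3.** *The network* $N_G$ *has* $M+O(K^2)$ *links, with* T = 2K + 1 *and* $V\le6K+1$*. Put*

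$$D_0(t)=t+2\sum_{j=1}^K\bigl[t+(t-j)^++(t-2j-1)^+\bigr].$$

*Then G has a directed path from* $X_i$ *to* $Y_i$ *if and only if* $D(2i+1)>D_0(2i+1)$.

*Proof.* The count of links is immediate from Step E. The links of cost 2K + 1 are replaced by 6K + 1 chains in all, and every route from source to sink contains one of these. One of them joins source to sink directly, so T = 2K + 1.

The integral flow of value V is optimal for related problem T − 1 = 2K. Suppose it put two or more units on one of these chains. Withdrawing a unit along a path or cycle of the flow through that chain would save at least 2K + 1 and lose at most 2K, a contradiction. Hence $V\le6K+1$.

By Lemma 1, the final replacement in Step E does not alter D, so we work with the network before replacement. Put t = 2i + 1, and consider first the frame alone.

An optimal numbering of a guide assigns as much rise as possible to the link of capacity 1, then to that of capacity 2, and the remainder to that of capacity 3. It is unique, since these capacities are positive and distinct. The resulting value for the frame is $D_0(t)$.

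In either guide of index j, the link of capacity 2 receives the rise $\min((t-j)^+,\,j+1)$. This equals i + 1 when j = i, and is at most i otherwise. Therefore

$$\pi(U_i)=i,\quad\pi(W_i)=i+1,\qquad\pi(U_j)\ge i+1,\quad\pi(W_j)\le i\quad(j\ne i).\tag{12}$$

All links outside the frame have positive capacity. So $D(t)\ge D_0(t)$, with equality exactly when the optimal numbering of the frame extends to G with no positive rise on those links.

If $X_i$ reaches $Y_i$, those links contain a chain from $U_i$ to $W_i$. Its total rise is 1 by (12), so no such extension exists. Otherwise, give the number i to the nodes of G reachable from $X_i$, and i + 1 to the rest. By (12), no link outside the frame then has positive rise. ∎

**Theorem 4.** *Fix a rational* τ *with* $0<\tau\le1/2$*. On unit networks with* $T,V\le m^\tau$*, Fulkerson's labeling routine computes the curve in time* $O(m^{1+\tau})$*. Under (H2), no algorithm does so in time* $O(m^{1+\tau-\varepsilon})$ *for any* ε > 0*.*

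*On arbitrary unit networks the curve can be computed in time* $m^{3/2+o(1)}$*, and under (H2) the exponent 3/2 is best possible.*

*Proof.* The first upper bound is the bound O((V + T)m) of Section 2. Suppose a faster algorithm exists, where we may assume $\varepsilon\le\tau$.

Given a graph with M edges and at most M reachability queries, divide the queries into batches of $K=\lfloor M^\tau/7\rfloor$. For large M, Lemma 3 turns each batch into a unit network with $M\le m=O(M)$ and $T,V\le7K\le m^\tau$. All queries are therefore answered in time

$$O(M^{1-\tau}\cdot M^{1+\tau-\varepsilon})=O(M^{2-\varepsilon}).$$

To detect a k-cycle, color the nodes with the residues modulo k, and keep only edges leading from one color to the next. Split each node of color 0 into a node X with its outgoing edges and a node Y with its incoming edges. A path from X to the corresponding Y is a k-cycle of the original graph.

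For fixed k, color-coding [17] supplies O(log M) colorings such that any given k-cycle survives in at least one. Thus k-cycles can be detected in time $O(M^{2-\varepsilon}\log M)$ for every fixed k, contradicting (H2).

Finally, in any unit network each term of (2) is at most 1, so $\sum_tu(t)=D(T)\le m$. The profile therefore takes $O(\sqrt m)$ distinct values. Since $T\le m$, each change of value can be located by bisection with O(log m) evaluations of D. By [10], the total time is $m^{3/2+o(1)}$. The matching lower bound is the case τ = 1/2. ∎

The networks of Theorem 3 are planar but have large costs, while those of Theorem 4 have unit data but need not be planar. We leave open the case in which both restrictions hold.
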